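# The Existence and Price of Canonical Domain Invariant Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant representation learning aims to keep "the part of the data that does not change across domains." A causal model can define this part, but many causal models fit the same data, and they disagree about what it is. We ask whether one invariant representation can serve all of them, and all downstream tasks, at once. For marginal and label-conditional invariance, we show that this is possible without loss exactly when data augmentation can erase the shift while preserving every invariant feature. For a nontrivial shift among finitely many domains with continuous inputs, this never happens. Our main theorem determines what can be achieved instead. For any $k$ domains, on any standard Borel input space, one exactly marginally invariant randomized representation retains a fraction $\Omega(1/\sqrt k)$ of the best invariant classifier's advantage on every binary task. This order is optimal, and an analogous sharp bound holds for conditional invariance. Label-preserving augmentation is quadratically worse: its optimal worst-case factor is exactly $1/k$.

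## 1 Introduction

A predictor fitted in some environments often degrades in others. A common remedy is to replace the input $X$ by a representation $A$ from which the influence of the environment $E$ has been removed. With $Y$ denoting the label, three versions of this idea will concern us.

- **Marginal invariance** requires $A\perp E$.
- **Conditional invariance** requires $A\perp E\mid Y$.
- **Data augmentation** perturbs $X$ so as to scramble what varies across domains and preserve the rest.

Wang and Veitch [WV22] give these methods a common target. In their framework, Causally Invariant with Spurious Associations (CISA), latent spurious factors $Z$ act on the input, and the invariant part $X_z^\perp$ consists of the features that interventions on $Z$ leave unchanged. They show that ideal augmentation recovers the best predictor based on this part. They also show that marginal and conditional invariance are relaxations of it, each under its own causal structure. They close by asking how often domain shifts admit invariant structure.

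The difficulty is that $X_z^\perp$ belongs to a causal model, while the learner sees only distributions. Two features can each be invariant although the pair is not, and either could be the true $X_z^\perp$. An invariant representation seems forced to choose between them. This raises two questions. When do the distributions themselves determine a canonical invariant part? When they do not, how much of every candidate can one invariant representation keep?

The paper proceeds as follows.

1. We define the *fidelity* of an invariant representation: the fraction of every invariant feature that it retains.
2. We characterize the shifts that admit fidelity one as those that augmentation can undo (Theorem 4). With finitely many domains and continuous inputs, fidelity is at most $1/2$ (Theorem 5).
3. We prove the main result (Theorem 6). If the differences between domains span a space of dimension $m$, then fidelity of order $1/\sqrt m$ is always attainable, and this order cannot be improved. No assumption is made on dimension, overlap, mixing function or number of tasks.
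4. We construct a worst-case optimal augmentation, whose factor is exactly $1/(m+1)$ (Theorem 7).

## 2 Canonical Invariant Representations

We start with an example. Images from two clinics have two binary attributes, each a fair coin in both clinics. The attributes always agree in the first clinic and always disagree in the second. Either one could be a property of the patient, with the other an artifact of the clinic. Keeping both reveals the clinic.

**Invariant features.** Let $X$ take values in a standard Borel space $\mathcal X$, and let $Y$ take values in a finite set $\mathcal Y$. Domain $e$ has law $P_e$ and gives each label positive probability. We assume that the input laws are dominated by a probability measure $\mu$ which is a countable mixture of them. Functions of $x$ are identified when they agree $\mu$-almost everywhere.

For marginal invariance, a *contrast* is the density of $P_e(dx)-P_{e'}(dx)$. For conditional invariance, it is the density of $P_e(dx\mid y)-P_{e'}(dx\mid y)$. Fix either notion.

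**Definition 1.** Let $W\subset L^1(\mu)$ be the linear span of the contrasts. The *rank* of the shift is $m=\dim W$. The *invariant features* are
$$T=\Big\{h\in L^\infty(\mu):\int hw\,d\mu=0\text{ for all }w\in W\Big\}.$$
We write $B_T=\{h\in T:|h|\le1\}$ and $T_+=\{h\in T:h\ge0\}$.

Constants belong to $T$. With $k$ domains, $m\le k-1$ for marginal invariance and $m\le|\mathcal Y|(k-1)$ for conditional invariance. The same bounds hold for any number of CISA domains whose confounder takes $k$ values.

**Representations.** A representation $A$ is drawn from a Markov kernel $K(\cdot\mid X)$ into a standard Borel space. Write $Kg(x)=\mathbb E[g(A)\mid X=x]$, and write $\rho K$ for the law of $A$ when $X\sim\rho$. The representation is *invariant* if $Kg\in T$ for every bounded $g$. This is exactly the condition $A\perp E$, or $A\perp E\mid Y$.

**Definition 2.** An invariant representation has *fidelity* $\gamma$ if for every $h\in B_T$ there is a head $g$ with $|g|\le1$ and
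$$\mathbb E[g(A)\mid X]=\gamma\,h(X).$$
It is *canonical* if it has fidelity one.

Fidelity has a predictive meaning and a causal one. A *task* is any joint law of $X$ and a label $Y'\in\{\pm1\}$ whose input law is dominated by $\mu$. The *advantage* of a classifier $\hat Y$ is $\mathbb E[Y'\hat Y]$, which is twice its accuracy minus one.

A *compatible model* is a structural causal model that reproduces the $P_e$ and fits the relevant template of [WV22], with inactive edges allowed. In both templates the environment acts through a confounder $U$. For conditional invariance the template is anti-causal: $Y$ is the only parent of $X_z^\perp$. For marginal invariance it is confounded-outcome: $X_z^\perp$ has no parents. A feature $h$ is *counterfactually invariant* if $h(X(z))=h(X(z'))$ almost surely for all $z,z'$ [VDYE21].

**Proposition 3.** *Let $K$ be invariant.*

1. *$K$ has fidelity $\gamma$ if and only if, on every task, its best head has at least $\gamma$ times the best advantage attainable from any invariant representation.*
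2. *If $K$ has fidelity $\gamma$, the identity in Definition 2 can be achieved for every $[-1,1]$-valued counterfactually invariant feature of every compatible model. The converse holds when $\mu$ is atomless and $m<\infty$.*

**The sign example.** The clinics generalize as follows. Let $X=(Z,S)$, where $Z$ takes $n$ values and $S$ is a fair sign independent of $(Z,Y,E)$. Suppose the contrasts of $Z$ span all zero-sum vectors, so that $m=n-1$.

For marginal invariance, take $Z=E$ and $n=k$. For conditional invariance, let $Z$ be constant in the first domain and equal to $(Y,E)$ in the others, so that $m=|\mathcal Y|(k-1)$.

For each $\sigma\in\{\pm1\}^n$, the feature
$$h_\sigma(z,s)=\sigma_zs$$
is invariant. It is the invariant part of the model $X=(Z,\sigma_ZS')$, where $S'$ is a fair sign. These $2^n$ models all give the same data.

## 3 Domain Invariant Representations without a Causal Model

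### 3.1 When a Canonical Representation Exists

An *augmentation* is a kernel $M$ from $\mathcal X$ to itself with $\mu M\ll\mu$. It *erases the shift* if it is invariant as a representation. It preserves a feature $h$ if $Mh=h$.

**Theorem 4.** *For a shift of any rank, finite or infinite, the following are equivalent.*

- *(a) A canonical representation exists.*
- *(b) For any two $h_1,h_2\in B_T$, some invariant $K$ satisfies $Kg_i=h_i$ with $|g_i|\le1$.*
- *(c) There are augmentations $M_1,M_2,\dots$, each erasing the shift, such that $M_nh\to h$ almost everywhere for every $h\in T$.*
- *(d) There is a representation $K$ for which $g\mapsto Kg$ is an order isomorphism from $L^\infty(\mu K)$ onto $T$.*

*In this case, every invariant representation is a randomized post-processing of the one in (d).*

This is a converse to the special status that [WV22] give to augmentation. Whenever the distributions determine a canonical invariant part, near-ideal augmentations exist. If $\mathcal X$ is finite, a limit of the $M_n$ preserves all invariant features exactly.

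The canonical part may be random. Suppose a fair bit is erased with a probability that depends on the domain. No nonconstant function of $X\in\{0,1,?\}$ is marginally invariant. Yet filling in erasures with a fair coin is canonical.

The conditions of Theorem 4 fail in the most common setting.

**Theorem 5.** *If $\mu$ is atomless and $1\le m<\infty$, no invariant representation has fidelity above $1/2$. If $m=1$, fidelity $1/2$ is attained.*

### 3.2 Distributional Invariance

Given $J$ invariant features, we can pick one at random and release a bit with that conditional mean. This retains a fraction $1/J$ of each. But $T$ is usually infinite-dimensional, so it is not evident that any positive fidelity is possible. The main theorem shows that the rank alone controls it.

**Theorem 6.** *There is an absolute constant $c>0$ with the following properties.*

1. *Every shift of rank $1\le m<\infty$ has an invariant representation of fidelity $c/\sqrt m$.*
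2. *In the sign example, no invariant representation has fidelity above $1/\sqrt{m+1}$.*

*Hence the optimal worst-case fidelity for $k\ge2$ domains is $\Theta(k^{-1/2})$ under marginal invariance and $\Theta((|\mathcal Y|k)^{-1/2})$ under conditional invariance.*

The proof gives $c=10^{-5}$, which we have not tried to optimize.

The obstacle in part 1 is positivity. If an encoder could use negative probabilities, the Kadec–Snobar theorem [KS71] would supply a projection onto $T$ of norm at most $1+\sqrt m$. Making such a projection positive by adding noise loses a factor of order $m$, as Theorem 7 will show.

We argue by duality instead. Each output of an invariant encoder has a likelihood in $T_+$, and it suffices to find one likelihood that is useful for a given mixture of tasks. We thin the constant likelihood down to $O(m)$ inputs, keeping it exactly invariant throughout. A second invariant likelihood, built by a contraction argument, absorbs the errors caused by thinning. Passing from $\ell_1$ to $\ell_2$ on $O(m)$ points then costs only $O(\sqrt m)$.

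**Remark.** Approximate invariance helps only additively. Suppose the laws of $A$ in any two domains may differ by $\varepsilon$ in total variation. Revealing $X$ with probability $\varepsilon$ gives fidelity $\varepsilon+(1-\varepsilon)c/\sqrt k$. In the sign example, nothing exceeds $\varepsilon+1/\sqrt k$.

### 3.3 Data Augmentation

Augmentation asks for more than a representation does. Its output is again an input, and each feature must survive without a special head to decode it.

We use a theorem of Lewis [Lew78]: every $m$-dimensional subspace of $L^1(\mu)$ has a basis $w=(w_1,\dots,w_m)$ such that
$$\int w\,\theta^\top d\mu=\frac Im,\qquad\text{where }\theta=\frac w{|w|}.\tag{1}$$
Here $|\cdot|$ is the Euclidean norm, and $\theta=0$ where $w=0$. Taking traces shows that $Q=|w|\mu$ is a probability measure.

**Theorem 7.** *Let $1\le m<\infty$, and choose a basis of $W$ satisfying (1). The augmentation*
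$$M(dx'\mid x)=\frac1{m+1}\,\delta_x(dx')+\frac m{m+1}\big(1-\theta(x)\cdot\theta(x')\big)\,Q(dx')$$
*erases the shift and satisfies*
$$Mh=\frac h{m+1}+\frac m{m+1}\int h\,dQ\qquad\text{for all }h\in T.$$
*Conversely, take the sign example with $X$ uniform. For every augmentation $X\mapsto X'$ that erases the shift, some $\sigma$ has $\mathbb E[h_\sigma(X')h_\sigma(X)]\le1/(m+1)$.*

### 3.4 Summary

**A canonical invariant part exists exactly when augmentation can isolate it.** For a shift of finite positive rank with continuous inputs, it does not exist.

**One invariant representation still serves every task and every compatible model.** The worst-case price is a factor of order $\sqrt m$.

**Augmentation pays the square of that price** when the spurious factors are unknown.

## 4 Insights for Robust Prediction

**The guarantee extends to unseen domains.** The identity in Definition 2 holds input by input. In any test domain dominated by $\mu$, a fixed head therefore has $\gamma$ times the advantage of the ideal counterfactually invariant binary classifier. Theorem 6 ensures that this head exists. Selecting it still takes information about the task or the causal model.

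**Randomization is necessary.** If a deterministic representation $\phi(X)$ has positive fidelity, every $h\in T$ is a function of it, so it is canonical. In the setting of Theorem 5, every deterministic invariant encoder therefore has fidelity zero.

**Fair and private data release.** Let $E$ be a sensitive attribute with $k$ values, which the encoder need not observe. Theorem 6 gives one release that is exactly independent of $E$. From it, every $[-1,1]$-valued statistic with equal group means has an unbiased estimate $g/\gamma$ of variance $O(k)$.

## 5 Related Work

**Causal invariance.** Counterfactual invariance is due to [VDYE21], and its multi-domain formulation to [WV22]. Fawkes and Evans [FE23] show that conditional independences do not certify it. Identification results for invariant latents restrict the mixing function or assume that no competing feature is invariant [Kon+22, AMW24, Yao+25]. Behnam and Wang [BW26] study how to choose among invariance criteria. Ruan et al. [RDM22] characterize optimal representations under covariate shift and connect them to augmentation. We fix the criterion and allow arbitrarily many competing invariant features.

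**Ancillarity, fairness and privacy.** A marginally invariant representation is an ancillary statistic. The non-uniqueness of maximal ancillaries goes back to Basu [Bas59], and Hallin et al. [HWZ26] address it through local asymptotics. Strack and Yang [SY24] characterize signals independent of a protected attribute. Lechner et al. [Lec+21] prove impossibility results for task-independent fair representations. We know of no earlier guarantee for all tasks that depends only on the number of domains.

**Joint measurability.** Regarding $T$ as an ordered space turns invariant representations into the measurements of a general probabilistic theory. In that language, the equivalence of (a), (b) and (d) in Theorem 4 is essentially the theorem of Plávala [Plá16] and Kuramochi [Kur20]. We include a direct proof and add the augmentation criterion. Fidelity is a compatibility degree in the sense of [BJN22], whose general lower bounds involve the number of measurements or the dimension of $T$. Theorem 6 depends only on its codimension. The pair used in Theorem 5 is maximally incompatible in the sense of [Bus+13].

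**Techniques.** Lemma 8 uses the vertex argument of Beck and Fiala [BF81], restricted to a low-eigenvalue subspace. Repeated partial coloring and such restrictions appear in spectral sparsification [RR20, LWZ25]. Refining a sample against a previous approximation is in the spirit of [Coh+15]. The density in Lemma 9 is the classical minimizer of Fisher information on an interval.

## 6 Conclusion

Domain distributions determine a canonical invariant part only under a strong condition, which we have characterized. Without that condition, one exactly invariant representation can still retain every candidate for the invariant part, at a price that grows as the square root of the rank of the shift.

These are population results, and the proof of Theorem 6 does not give an efficient encoder. They cover two of the three CISA structures. The criterion for the third, $Y\perp E\mid A$, is not preserved by post-processing and so is not described by a space $T$. Its optimal fidelity remains open.

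## A Proofs

Since $L^1(\mu)$ is separable, $B_T$ is weak\* compact and metrizable. We use two further facts.

**(F1)** The map $g\mapsto Kg$ is the adjoint of the pushforward $L^1(\mu)\to L^1(\mu K)$. Hence $\{Kg:|g|\le1\}$ is convex and weak\* compact.

**(F2)** Suppose each cylinder of Cantor space is assigned a nonnegative function, and that almost everywhere the assignment is additive with total mass one. After discarding countably many null sets, Kolmogorov's extension theorem gives a kernel with these cylinder probabilities. If all the functions lie in $T$, the kernel is invariant, because a signed measure that vanishes on cylinders is zero.

### A.1 Proof of Proposition 3

*Part 1.* A task determines a function $f\in L^1(\mu)$, namely $\mathbb E[Y'\mid X]$ times the input density. Every $f$ of norm one arises in this way. The best advantage from $K$ is $\max_{|g|\le1}\int fKg\,d\mu$.

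Each $h\in B_T$ is the conditional mean of an invariant random sign. So the best advantage over all invariant representations is $\max_{h\in B_T}\int fh\,d\mu$. By (F1) and separation, the stated inequality holds for all $f$ if and only if $\gamma B_T\subset\{Kg:|g|\le1\}$.

*Part 2.* The templates give $X_z^\perp\perp E\mid Y$ and $X_z^\perp\perp E$ respectively. So bounded counterfactually invariant features lie in $T$, which proves the first claim.

For the converse, let $h\in T$ be nonconstant with values $\pm1$. Set $U=E$, and draw $(V,Y)$ with the law of $(h(X),Y)$ under $P_U$. Draw $Y$ first in the anti-causal case and $V$ first in the other case. Since $h\in T$, the mechanism for $V$ does not involve $U$.

Next draw $Z$ from $P_U(X\in\cdot\mid h(X)=V,Y)$. Set $X(z)=z$ if $h(z)=V$, and otherwise let $X(z)$ be a fixed point of $h^{-1}(V)$. This model is compatible, and $h(X(z))=V$ for all $z$.

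It remains to see that sign-valued features generate $B_T$. If $h\in B_T$ has $|h|\le1-\epsilon$ on a non-null set, then that set supports a nonzero element of $T$, because $\mu$ is atomless and $m<\infty$. So $h$ is not extreme. All extreme points of $B_T$ are therefore sign-valued, and Krein–Milman with (F1) finishes the proof. ∎

### A.2 Proof of Theorem 4

The implications (d)⇒(a)⇒(b) are immediate, since $K1=1$. Let $D=\{u\in T:0\le u\le1\}$.

*(b)⇒(d).* For $u,v\in D$, write $u=Kg$ and $v=Kg'$ with $K$ invariant and $g,g'\in[0,1]$. Then $t=K(gg')\in T$ satisfies
$$0\le t\le u,\qquad 0\le v-t\le1-u.\tag{2}$$

Let $u$ be an extreme point of $D$, and put $T_u=\{h\in T:|h|\le Cu\text{ for some }C\}$. Extremality gives $T_u\cap T_{1-u}=\{0\}$. By (2), $T=T_u\oplus T_{1-u}$, and the projection $\Pi_u$ onto $T_u$ satisfies $0\le\Pi_uh\le h$ for $h\in T_+$. Also $\Pi_u1=u$.

Any linear map $S$ on $T$ with $0\le Sh\le h$ on $T_+$ preserves both $T_u$ and $T_{1-u}$, and so commutes with $\Pi_u$. In particular, the projections belonging to extreme points commute with one another.

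Choose a weak\* dense sequence $u_1,u_2,\dots$ among the extreme points. For $\sigma\in\{0,1\}^J$, let $\Pi_\sigma$ be the product over $j\le J$ of $\Pi_{u_j}$ when $\sigma_j=1$ and $I-\Pi_{u_j}$ when $\sigma_j=0$. By (F2), the formula $K([\sigma]\mid\cdot)=\Pi_\sigma1$ defines an invariant kernel. Its $j$th coordinate has conditional mean $u_j$. By Krein–Milman and (F1), $K$ maps onto $T$.

For bounded $g$ we have $|K(g1_{[\tau]})|\le\|g\|_\infty\Pi_\tau1$. Hence $\Pi_\sigma K(g1_{[\tau]})=0$ whenever $\tau\ne\sigma$ has the same length. Since the $\Pi_\sigma$ of a given length sum to $I$, we obtain
$$\Pi_\sigma Kg=K(g1_{[\sigma]}).$$
If $Kg\ge0$, it follows that $\int_{[\sigma]}g\,d(\mu K)\ge0$ for every cylinder, so $g\ge0$ almost everywhere. Thus $K$ is an order isomorphism.

*(d)⇒(c).* Put $\nu=\mu K$. The laws $\rho K$ with $\rho\ll\mu$ form a convex set that is $L^1$-dense among probability measures dominated by $\nu$. Otherwise, separation would give a bounded $g$ with $\operatorname{ess\,sup}g>\operatorname{ess\,sup}Kg$, contradicting (d).

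Take refining finite partitions $\mathcal F_n$ that generate the Borel sets of the output space. For each non-null cell $B\in\mathcal F_n$, choose $\rho_B\ll\mu$ with $\|\rho_BK-\nu(\cdot\mid B)\|_1\le1/n$. For null cells take $\rho_B=\mu$. Set
$$M_n(\cdot\mid x)=\sum_{B\in\mathcal F_n}K(B\mid x)\rho_B.$$
This is a post-processing of $K$, so it erases the shift. Moreover $M_nKg=Kg_n$, where $g_n$ is within $\|g\|_\infty/n$ of $\mathbb E_\nu[g\mid\mathcal F_n]$. Martingale convergence and dominated convergence give $M_nKg\to Kg$ almost everywhere.

*(c)⇒(b).* For $\sigma\in\{\pm1\}^2$, the functions $M_n[(1+\sigma_1h_1)(1+\sigma_2h_2)/4]$ lie in $T_+$ and sum to one. A joint weak\* limit point is an invariant kernel whose two coordinates have conditional means $h_1$ and $h_2$.

*The last claim.* Let $K'$ be invariant, and embed its output space in Cantor space. For each cylinder $C$, put $L(C\mid\cdot)=K^{-1}[K'(C\mid\cdot)]$. By (d) and (F2) this defines a kernel, and $K$ followed by $L$ equals $K'$. ∎

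### A.3 Proof of Theorem 5

Fix a nonzero $w_0\in W$, and let $G=\{w_0>0\}$. Lyapunov's convexity theorem gives a sign-valued $h_1$ with $\int_Gh_1w\,d\mu=\int_{G^c}h_1w\,d\mu=0$ for all $w\in W$. Let $h_2=h_1$ on $G$ and $h_2=-h_1$ on $G^c$. Both lie in $B_T$.

Suppose $Kg_i=\gamma h_i$ with $|g_i|\le1$, and put $t=\frac12K|g_1+g_2|\in T$. Then $t\ge\gamma$ on $G$. Since $|g_1+g_2|+|g_1-g_2|\le2$, we also have $t\le1-\gamma$ on $G^c$. Therefore
$$0=\int tw_0\,d\mu\ge(2\gamma-1)\,\|w_0\|_1/2,$$
and $\gamma\le1/2$.

Now let $m=1$. Scale $w_0=w_+-w_-$ so that its positive and negative parts are probability densities. If $w_0(x)>0$, output $(x,X_-)$ with $X_-\sim w_-\mu$. If $w_0(x)<0$, output $(X_+,x)$ with $X_+\sim w_+\mu$. If $w_0(x)=0$, output $x$. Both $w_+\mu$ and $w_-\mu$ are sent to the same product measure, so this kernel is invariant.

Given $h\in B_T$, let $\bar h=\int hw_+\,d\mu=\int hw_-\,d\mu$. On single points use the head $h/2$. On a pair where $h$ takes the values $h_+,h_-$, use
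$$g=\frac{h_++h_--\bar h+\bar h\,h_+h_-}{2(1+\bar h^2)}.$$
Checking the four corners of $[-1,1]^2$ shows that $|g|\le1$. Averaging over either coordinate gives $Kg=h/2$. ∎

### A.4 Proof of Theorem 6

We first work on a finite set $\mathcal X$. Products of vectors in $\mathbb R^{\mathcal X}$ are coordinatewise, and norms and inner products use counting measure.

**Lemma 8 (thinning).** *Let $b\in\mathbb R_+^{\mathcal X}$ have support of size $s\ge1$. Let $v_x$ be vectors in a Euclidean space with $\|v_x\|\le a_x$, and let at most $s/8$ linear functionals on $\mathbb R^{\mathcal X}$ be given. Then there is $b'$ with $0\le b'\le2b$ and support of size at most $7s/8$, which agrees with $b$ on the given functionals and satisfies*
$$\Big\|\sum_x(b'_x-b_x)v_x\Big\|\le\frac{4\langle a,b\rangle}{\sqrt s}.$$

*Proof.* Put $\alpha=\langle a,b\rangle$. The set $G$ of support points with $a_xb_x\le2\alpha/s$ has at least $s/2$ elements. The quadratic form $y\mapsto\|\sum_{x\in G}y_xb_xv_x\|^2$ on $\mathbb R^G$ has trace at most $2\alpha^2/s$. So at most $s/8$ of its eigenvalues exceed $16\alpha^2/s^2$.

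Let $H$ consist of those $y$ in the span of the remaining eigenvectors for which $by$ is annihilated by the given functionals. Then $\dim H\ge s/4$. A vertex $y$ of $H\cap[-1,1]^G$ has at least $s/4$ coordinates equal to $\pm1$. After replacing $y$ by $-y$ if necessary, at least $s/8$ of them equal $-1$.

Extend $y$ by zero and set $b'=b(1+y)$. The squared error is at most $16\alpha^2\|y\|_2^2/s^2\le16\alpha^2/s$. ∎

We will apply this lemma repeatedly, for as long as the support size exceeds a threshold $N$. The sizes $s_1,s_2,\dots$ at which it is applied satisfy
$$\sum_is_i^{-1/2}\le\frac{N^{-1/2}}{1-\sqrt{7/8}}\le16N^{-1/2}.\tag{3}$$

**Lemma 9 (randomization in a subspace).** *For every subspace $H\subset\mathbb R^{\mathcal X}$ there is a random $y\in H\cap[-1,1]^{\mathcal X}$ such that $\mathbb E|\langle y,v\rangle|\ge\|v\|_2/(4\pi)$ for all $v\in H$.*

*Proof.* Let $\xi$ have independent coordinates with density $p(u)=\cos^2(\pi u/2)$ on $[-1,1]$. The score $p'/p$ has mean zero and variance $\pi^2$. Let $\xi'$ be a conditionally independent copy of $\xi$ given the projection of $\xi$ onto $H^\perp$. Set $y=(\xi-\xi')/2$.

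Fix a unit vector $v\in H$, and write $\xi=\tau v+\zeta$ with $\zeta\perp v$. The conditional mean of $\langle\xi',v\rangle$ given $\xi$ is a function $a(\zeta)$. By Jensen's inequality,
$$2\,\mathbb E|\langle y,v\rangle|\ge\mathbb E|\tau-a(\zeta)|.$$
The conditional density $q_\zeta$ of $\tau$ is continuously differentiable with compact support. Hence
$$\mathbb E\big[|\tau-a(\zeta)|\bigm|\zeta\big]\ge\frac1{4\sup q_\zeta}\ge\frac1{2\int|q_\zeta'|}.$$
Finally, $\mathbb E\int|q'_\zeta|=\mathbb E\big|\sum_xv_xp'(\xi_x)/p(\xi_x)\big|\le\pi$. A second use of Jensen's inequality gives the claim. ∎

Now let vectors $w_x$, $x\in\mathcal X$, span $\mathbb R^m$ and sum to zero. Put $T=\{h:\sum_xh_xw_x=0\}$ and $\|f\|_*=\max_{h\in B_T}\langle h,f\rangle$. A *residual* of $f$ is any vector $(f_x-\lambda\cdot w_x)_x$ with $\lambda\in\mathbb R^m$. An element of $T$ has the same inner product with all residuals of $f$. In particular, each residual $r$ has $\|r\|_1\ge\|f\|_*$.

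**Proposition 10.** *Suppose $f_1,\dots,f_J,\omega\in\mathbb R^{\mathcal X}$ satisfy*
$$\sum_j|\langle b,f_j\rangle|\le\langle b,\omega\rangle\qquad\text{for all }b\in T_+.\tag{4}$$
*Then $\sum_j\|f_j\|_*\le10^5\sqrt m\,\langle\mathbf 1,\omega\rangle$.*

*Proof.* We may assume that the left side is positive. By (1), a linear change of coordinates in $\mathbb R^m$ gives
$$m\sum_xw_x\theta_x^\top=I,\qquad\sum_x|w_x|=1.$$
Set $N=2^{18}m$ and
$$\mathcal P=\{b\in T_+:\langle b,\omega\rangle=\langle\mathbf 1,\omega\rangle\}.$$
This set is convex, contains $\mathbf 1$, and is defined within the nonnegative orthant by $m+1$ linear equations. Every use of Lemma 8 below preserves these equations and at most two more functionals. This is allowed because $m+3\le N/8$.

*Step 1: a likelihood that absorbs errors.* For $u\in\mathbb R_+^{\mathcal X}$ and $v\in\mathbb R^m$, define
$$\|v\|_u=\min\Big\{\|z\|_2:\sum_xu_xz_xw_x=v\Big\},\qquad\kappa(u)^2=\sum_{i=1}^m\|e_i\|_u^2,$$
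with $\min\emptyset=\infty$. These quantities are nonincreasing in $u$ and homogeneous of degree $-1$. When $\kappa(u)<\infty$, we have $\|v\|_u=|\Sigma_u^{-1/2}v|$, where $\Sigma_u=\sum_xu_x^2w_xw_x^\top$. Cauchy–Schwarz then gives
$$\sum_x\|w_x\|_u\le\Big(\sum_x|w_x|\,\|\theta_x\|_u^2\Big)^{1/2}=\frac{\kappa(u)}{\sqrt m}.\tag{5}$$

Take any $u\in\mathcal P$ with $\kappa(u)<\infty$. Starting from $\mathbf 1$, apply Lemma 8 until the support has size at most $N$. Use the matrices $v_x=m\Sigma_u^{-1/2}w_x\theta_x^\top$ with the Frobenius norm, take $a_x=m\|w_x\|_u$, and preserve $\langle a,\cdot\rangle$.

By (3) and (5), we obtain $b\in\mathcal P$ for which $R=I-m\sum_xb_xw_x\theta_x^\top$ satisfies
$$\|\Sigma_u^{-1/2}R\|_F\le64\sqrt{m/N}\,\kappa(u)=\kappa(u)/8.$$
Write $e_i=m\sum_xb_x\theta_{x,i}w_x+Re_i$. Then
$$\|e_i\|_{b+u}\le m\Big(\sum_{x:\,b_x>0}\theta_{x,i}^2\Big)^{1/2}+\|Re_i\|_u.$$
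Taking the $\ell_2$ norm over $i$ gives $\kappa(b+u)\le m\sqrt N+\kappa(u)/8$. So $(b+u)/2\in\mathcal P$ satisfies
$$\kappa\big((b+u)/2\big)\le2m\sqrt N+\kappa(u)/4.$$

Iterating from $u=\mathbf 1$, we reach $u\in\mathcal P$ with $\kappa(u)\le3m\sqrt N$ after finitely many rounds. Fix this $u$. By (5),
$$\sum_x\|w_x\|_u\le3\sqrt{mN}.\tag{6}$$

*Step 2: thinning while retaining the tasks.* Put $t=1152\sqrt m$, and define
$$\Psi_j(b)=\min_r\big(\|br\|_1+t\|ur\|_2\big),\qquad\Psi(b)=\sum_j\Psi_j(b),$$
where $r$ ranges over the residuals of $f_j$. The minimum is attained because $\Sigma_u$ is invertible. Clearly $\Psi(\mathbf 1)\ge\sum_j\|f_j\|_*$.

We bound the loss in one thinning step from $b$. Let $r_j$ attain $\Psi_j(b)$. The subgradient condition gives vectors $h_j,z_j$ with
$$|h_j|\le1,\quad h_jr_j=|r_j|,\quad\|z_j\|_2\le t,\quad\langle z_j,ur_j\rangle=t\|ur_j\|_2,\quad bh_j+uz_j\in T.$$
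Given $0\le b'\le2b$, put
$$\eta_j=\Big\|\sum_x(b'_x-b_x)h_{j,x}w_x\Big\|_u.$$
By the definition of this norm, there is $\delta_j$ with $\|\delta_j\|_2=\eta_j$ and $b'h_j+u(z_j-\delta_j)\in T$.

Pair this element of $T$ first with a residual attaining $\Psi_j(b')$, and then with $r_j$. The two inner products are equal, so
$$(1+\eta_j/t)\,\Psi_j(b')\ge\|b'r_j\|_1+(t-\eta_j)\|ur_j\|_2.$$
Since $\Psi_j(b')\le2\Psi_j(b)$ and $t\|ur_j\|_2\le\Psi_j(b)$, this implies
$$\Psi_j(b')\ge\|b'r_j\|_1+t\|ur_j\|_2-\frac{3\eta_j}t\Psi_j(b).\tag{7}$$

Let $\beta_j=\Psi_j(b)/\Psi(b)$. Choose $b'$ by Lemma 8 with
$$v_x=\big(\sqrt{\beta_j}\,h_{j,x}\,\Sigma_u^{-1/2}w_x\big)_{j\le J},\qquad a_x=\|w_x\|_u,$$
preserving the two extra functionals $\langle a,\cdot\rangle$ and $\langle\sum_j|r_j|,\cdot\rangle$.

We start from $\mathbf 1$, so the first functional keeps $\langle a,b\rangle\le3\sqrt{mN}$ at every step, by (6). At support size $s$, it follows that
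$$\sum_j\beta_j\eta_j\le\Big(\sum_j\beta_j\eta_j^2\Big)^{1/2}\le12\sqrt{mN/s}.$$
The second functional makes the first two terms on the right of (7) sum over $j$ to $\Psi(b)$. Therefore
$$\Psi(b')\ge\Big(1-\frac1{32}\sqrt{N/s}\Big)\Psi(b).$$

Repeat until the support has size at most $N$. By (3), the relative losses sum to at most $1/2$. The final $b\in\mathcal P$ thus satisfies
$$\Psi(b)\ge\tfrac12\sum_j\|f_j\|_*.\tag{8}$$

*Step 3: passing to $\ell_2$.* Let $d=b+u$, and let $D_j=\min_r\|dr\|_2$ over the residuals of $f_j$. Since $b$ has at most $N$ nonzero entries,
$$\Psi_j(b)\le(\sqrt N+t)D_j=1664\sqrt m\,D_j.\tag{9}$$

Let $H=\{y:dy\in T\}$. Its orthogonal complement consists of the vectors $(d_x\,\lambda\cdot w_x)_x$. So $D_j$ is the length of the projection of $df_j$ onto $H$. Take $y$ from Lemma 9. Both $d(1+y)$ and $d(1-y)$ lie in $T_+$, and $dy$ is half their difference. Applying (4) to both gives
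$$\frac1{4\pi}\sum_jD_j\le\mathbb E\sum_j|\langle dy,f_j\rangle|\le\langle d,\omega\rangle=2\langle\mathbf 1,\omega\rangle.$$
Combine this with (8) and (9), and note that $2\cdot1664\cdot8\pi<10^5$. ∎

**Proof of part 1.** Put $\gamma=10^{-5}/\sqrt m$. We claim that for any $h_1,\dots,h_J\in B_T$ there are $b_\sigma\in T_+$, indexed by $\sigma\in\{\pm1\}^J$, such that
$$\sum_\sigma b_\sigma=1,\qquad\sum_\sigma\sigma_jb_\sigma=\gamma h_j\quad(j\le J).\tag{10}$$

*Finite $\mathcal X$.* The tuples $(\sum_\sigma\sigma_jb_\sigma)_j$, with $b_\sigma\in T_+$ summing to one, form a compact convex set. If it omits $(\gamma h_j)_j$, separation gives $f_1,\dots,f_J$ with
$$V:=\max_{(b_\sigma)}\sum_\sigma\Big\langle b_\sigma,\sum_j\sigma_jf_j\Big\rangle<\gamma\sum_j\langle h_j,f_j\rangle\le\gamma\sum_j\|f_j\|_*.$$
Relaxing the constraint to $\sum_\sigma b_\sigma\le1$ does not change $V$. Indeed, the slack lies in $T_+$ and can be divided equally between two opposite sign patterns.

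Linear programming duality now gives $\omega\ge0$ with $\langle\mathbf 1,\omega\rangle=V$ and $\langle b,\sum_j\sigma_jf_j\rangle\le\langle b,\omega\rangle$ for all $b\in T_+$ and all $\sigma$. This is (4). Proposition 10 gives $\gamma\sum_j\|f_j\|_*\le V$, a contradiction.

*General $\mathcal X$.* Let $w=(w_1,\dots,w_m)$ be a basis of $W$. Choose simple functions $\psi_i$ with $\int\psi_iw_l\,d\mu=\delta_{il}$. Approximate each $h_j$ uniformly by a simple function $h$, subtract $\sum_i\psi_i\int hw_i\,d\mu$, and rescale slightly. This shows that each $h_j$ is a uniform limit of simple functions in $B_T$.

For each such approximation of $(h_1,\dots,h_J)$, take a finite partition on whose cells the approximants and the $\psi_i$ are constant. The vectors $\int_Cw\,d\mu$, indexed by cells $C$, span $\mathbb R^m$ and sum to zero. The finite case therefore gives (10) for the approximants. A weak\* limit point gives (10) for the $h_j$.

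*All features at once.* Take a weak\* dense sequence $h_1,h_2,\dots$ in $B_T$. For each $J$, (10) defines an invariant kernel into $\{\pm1\}^J$. Pass to a diagonal subsequence along which every cylinder probability converges weak\*. By (F2), the limits define an invariant kernel $K$ into $\{\pm1\}^{\mathbb N}$ whose $j$th coordinate has conditional mean $\gamma h_j$. By (F1), $K$ has fidelity $\gamma$. ∎

**Proof of part 2.** Invariance means that $q_z=\frac12[K(\cdot\mid z,+)+K(\cdot\mid z,-)]$ is the same law $q$ for all $z$. Write
$$\tfrac12[K(\cdot\mid z,+)-K(\cdot\mid z,-)]=\Delta_z\,q,\qquad|\Delta_z|\le1.$$
If $Kg=\gamma h_\sigma$ with $|g|\le1$, then multiplying by $h_\sigma$ and averaging over a uniform input gives
$$\gamma\le\int\Big|\frac1n\sum_z\sigma_z\Delta_z\Big|\,dq.$$
By Cauchy–Schw, the average of the right side over a uniform $\sigma$ is at most $1/\sqrt n$.

For the remark on approximate invariance, take $Z=E$ and let $q$ be the average of the $q_z$. Then $|\Delta_z|\le dq_z/dq$. Clipping each $\Delta_z$ to $[-1,1]$ changes the integral by at most $\varepsilon$. ∎

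### A.5 Proof of Theorem 7

Since $|\theta|\le1$ and $\int\theta\,dQ=\int w\,d\mu=0$, the formula defines a Markov kernel. For bounded $g$,
$$(m+1)Mg=g+m\int g\,dQ-m\,\theta\cdot\int gw\,d\mu.$$
Multiplying by $w$ and integrating gives zero, by (1). So $M$ erases the shift. For $g\in T$ the last term vanishes, which gives the stated identity.

In the sign example, erasing the shift makes $X'=(Z',S')$ independent of the uniform variable $Z$. Averaging over a uniform $\sigma$,
$$\mathbb E_\sigma\,\mathbb E[h_\sigma(X')h_\sigma(X)]=\mathbb E\big[SS'\,1\{Z'=Z\}\big]\le\Pr(Z'=Z)=\frac1{m+1}.$$
Some $\sigma$ therefore satisfies the claimed bound. ∎
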